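# A Low-Degree Threshold at Hölder Exponent 1/3 for Removing Side Information from Orthogonal AMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dudeja, Liu and Ma derived the optimal orthogonal approximate message passing (OAMP) algorithm for rank-one estimation in rotationally invariant noise with a Hölder continuous spectral density. For zero-mean signals their algorithm needs side information, and they left open whether a suitable initialization can replace it. We study this question for Rademacher signals, under a discrepancy condition on the noise eigenvalues that quantiles and i.i.d. samples satisfy. The answer depends on the Hölder exponent $\alpha$.

If $\alpha>1/3$, a polynomial-time algorithm without side information matches, up to a global sign, any fixed number of OAMP iterations with vanishing side information. For every $\alpha<1/3$, we construct a density close to the semicircle law for which, over a long interval of signal strengths, one OAMP iteration achieves weak recovery with an error bound that does not depend on the amount of side information. Without side information, every polynomial of degree $N^{c(\alpha)}$ in the observed eigenvectors has trivial mean squared error, however it depends on the eigenvalues. A subexponential-time algorithm still matches OAMP.

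## 1 Introduction

We study the recovery of a uniformly random $\mathbf x_\star\in\{\pm1\}^N$ from the spiked matrix
$$\mathbf Y=\frac{\theta}{N}\mathbf x_\star\mathbf x_\star^{\top}+\mathbf W,\tag{1}$$
where $\theta>0$ is the signal-to-noise ratio (SNR) and $\mathbf W$ is symmetric noise. Since the prior has mean zero, the state evolution of approximate message passing (AMP) has an uninformative fixed point. The usual way to predict the best efficiently attainable error is to add side information of strength $\varepsilon$, let $N\to\infty$, and then let $\varepsilon\downarrow0$. We ask whether this prediction can be met at $\varepsilon=0$.

**Wigner Noise Model.** For Gaussian noise it can. AMP may be started from the leading eigenvector [5] or from a random vector [6]. Lower bounds for low-degree polynomial estimators [10] also agree with the AMP prediction [11, 12].

**Rotationally Invariant Noise Model.** When $\mathbf W$ has Haar eigenvectors and a general spectral density $\mu$, two lines of work are relevant.

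- *Optimal iterative algorithms.* Building on Barbier et al. [2], Dudeja, Liu and Ma [1] found an OAMP algorithm that is optimal in a broad class under any fixed iteration budget. They require only that $\mu$ be compactly supported and Hölder continuous. Their fixed point equations agree with the replica prediction of [3]. For a zero-mean signal without side information their algorithm returns zero, and they propose spectral initialization, or random initialization with about $\log N$ iterations, as directions for this case.
- *Spectral initialization.* Outlying eigenvectors were characterized in [4] and used to initialize AMP in [7, 8]. The closest result is that of Chen, Liu and Ma [9] for rectangular models. They combine finitely many outliers, whose relative signs they determine from the non-Gaussianity of the prior. All of these results rely on isolated eigenvalues.

**Our Contributions.** We assume that the noise eigenvalues follow $\mu$ about as closely as an i.i.d. sample would (Assumption 1). Let $\alpha$ be the Hölder exponent of $\mu$.

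- For $\alpha>1/3$, the side information in [1] can be removed in polynomial time, at every SNR and for every fixed iteration budget (Theorem 1). No outlier is needed.
- Suppose that the support of $\mu$ is an interval, that each subinterval $I$ has mass at least $c|I|^{1+\beta}$ for some $\beta<1/3$, and that the SNR is below the outlier threshold. Then polynomials of degree $N^{\Omega(1)}$ in the eigenvectors of $\mathbf Y$ have trivial error (Theorem 2). This class allows arbitrary matrix denoisers, spectral or random initialization, and $c\log N$ iterations with polynomial iterate denoisers of bounded degree.
- For each $\alpha\le1/2$, we construct a perturbation of the semicircle law that has no informative eigenvector over a long interval of SNRs, although OAMP succeeds with vanishing side information (Theorem 3). For $\alpha<1/3$ it satisfies the hypotheses of Theorem 2.

The exponent $1/3$ is therefore sharp for this class of estimators. To our knowledge, this is the first low-degree lower bound for (1) that exceeds the error predicted by state evolution with vanishing side information.

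**Related Work.** Our initialization applies the planted-vector method of Hopkins et al. [13], which Mao and Wein [14] and Davis, Díaz and Wang [15] extended to dense sign vectors. The $\sqrt N$ barrier for that problem is known from low-degree testing bounds [14, 16]. Those bounds concern a single random subspace, whereas our estimator sees a complete eigenbasis together with the size of every overlap. We pass from testing to estimation by the Hölder argument behind level-$d$ inequalities; see [21] for such inequalities on compact groups.

Rank-one perturbations with singular spectrum embedded in continuous spectrum were constructed in [18, 19], and [20] relates the dimension of singular spectrum to the growth of the Stieltjes transform. Our example additionally needs a prescribed Hölder exponent and a mass estimate at every SNR in an interval.

**Organization.** Section 2 gives the setting, Section 3 the results, and Section 4 the main steps of the proofs. The appendices complete the proofs.

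**Notation.** Constants $c,C>0$ do not depend on $N$ and may change between lines. We write $|A|$ for Lebesgue measure or cardinality, and plim for a limit in probability. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$. The Stieltjes transform of a measure $\chi$ is $G_\chi(\zeta)=\int(\zeta-t)^{-1}\chi(dt)$. Finally,
$$\gamma(\alpha)=\frac{1-\alpha}{1+\alpha}.$$

## 2 Preliminaries

### 2.1 Signal and Noise Models

The side information is $\mathbf a\in\{\pm1\}^N$, where $a_i=x_{\star i}$ with probability $(1+\varepsilon)/2$, independently over $i$. Thus $\varepsilon=0$ means no side information.

**Assumption 1.** The noise is $\mathbf W=\mathbf U\operatorname{diag}(\lambda_1,\dots,\lambda_N)\mathbf U^\top$, with $\mathbf U$ Haar on $\mathbb O(N)$ and independent of $(\mathbf x_\star,\mathbf a)$. The probability density $\mu$ is compactly supported and $\alpha$-Hölder on $\mathbb R$, with $\alpha\in(0,1)$. The $\lambda_j$ are deterministic and lie in $[\lambda_-,\lambda_+]$, the convex hull of the support of $\mu$. For every $\kappa>0$ and all large $N$, their empirical measure $\mu_N$ satisfies
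$$|\mu_N(I)-\mu(I)|\le N^{\kappa}\Big(\sqrt{\mu(I)/N}+1/N\Big)\quad\text{for all intervals }I.\tag{2}$$

Condition (2) strengthens the weak convergence assumed in [1], which allows $o(N)$ eigenvalues to be placed arbitrarily in a bounded set. The quantiles of $\mu$ satisfy (2). An i.i.d. sample satisfies it almost surely, by Bernstein's inequality and a union bound over intervals between quantiles.

### 2.2 The Singular Part of the Signal

Let $y_1\ge\dots\ge y_N$ be the eigenvalues of $\mathbf Y$, and let $\mathbf O=[\mathbf u_1,\dots,\mathbf u_N]$ be a uniformly random orthonormal eigenbasis. For simple eigenvalues this just means independent random signs. Define
$$w_i=\frac{\langle\mathbf u_i,\mathbf x_\star\rangle^2}{N},\qquad \nu_N=\sum_i w_i\delta_{y_i}.$$
The function $G=G_\mu$ extends continuously from the upper half-plane to $\mathbb R$, with $\Im G(\lambda)=-\pi\mu(\lambda)$. As in [1], set $\phi(\lambda)=|1-\theta G(\lambda)|^2$. In particular, $\pi\theta\mu\le\sqrt\phi$.

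**Fact 1** ([1, Lemma 1 and its proof]). The measure $\nu_N$ converges weakly in probability to the probability measure $\nu$ with $G_\nu=G/(1-\theta G)$. Its absolutely continuous part $\nu_\parallel$ has density $\mu/\phi$. Its singular part $\nu_\perp$ is carried by the Lebesgue-null set $\{\phi=0\}$.

With $\Lambda\sim\mu$, we write
$$\omega_\perp=\nu_\perp(\mathbb R)=1-\mathbb E[1/\phi(\Lambda)]\in[0,1).$$

### 2.3 OAMP with Vanishing Side Information

Consider the scalar channel $\mathsf X=\sqrt\omega\,\mathsf X_\star+\sqrt{1-\omega}\,\mathsf Z$, with $\mathsf Z$ standard Gaussian and side information $\mathsf A$. The posterior mean is
$$\varphi_\varepsilon(x;a|\omega)=\tanh\Big(\frac{\sqrt\omega\,x}{1-\omega}+a\operatorname{artanh}\varepsilon\Big).$$
Call its error $\mathsf{mmse}_\varepsilon(\omega)$. Its divergence-free version is $\bar\varphi_\varepsilon=(\varphi_\varepsilon-bx)/(1-b\sqrt\omega)$, where $b=\sqrt\omega\,\mathsf{mmse}_\varepsilon(\omega)/(1-\omega)$. For $\rho>0$ put
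$$\Psi_\star(\lambda;\rho)=1-\frac{\phi(\lambda)/(\phi(\lambda)+\rho)}{\mathbb E[\phi(\Lambda)/(\phi(\Lambda)+\rho)]},\qquad \mathscr F(\rho)=1-\frac{\mathbb E[1/(\phi(\Lambda)+\rho)]}{\mathbb E[\phi(\Lambda)/(\phi(\Lambda)+\rho)]}.$$
The optimal OAMP algorithm of [1] starts from $\omega_0=0$ and iterates
$$\rho_t=\frac1{\mathsf{mmse}_\varepsilon(\omega_{t-1})}-\frac1{1-\omega_{t-1}},\qquad\omega_t=\mathscr F(\rho_t),\tag{3}$$
$$\mathbf x_t=\frac{1+1/\rho_t}{\sqrt{\omega_t}}\,\Psi_\star(\mathbf Y;\rho_t)\,\bar\varphi_\varepsilon(\mathbf x_{t-1};\mathbf a|\omega_{t-1}),\qquad\hat{\mathbf x}_t=\varphi_\varepsilon(\mathbf x_t;\mathbf a|\omega_t).\tag{4}$$
We mark the dependence on $\varepsilon$ by a superscript.

**Fact 2** ([1, Proposition 1 and Appendix C]). For fixed $\varepsilon\in(0,1)$ and $t$,
$$\operatorname{plim}\|\hat{\mathbf x}^\varepsilon_t-\mathbf x_\star\|^2/N=\mathsf{mmse}_\varepsilon(\omega_t^\varepsilon),\qquad \operatorname{plim}\|\mathbf x_t^\varepsilon\|^2/N=1.$$
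The map $\mathscr F:(0,\infty)\to[0,1)$ is continuous and non-decreasing.

Monotone convergence gives $\mathscr F(0+)=\omega_\perp$. Also, $\mathsf{mmse}_\varepsilon(\omega)$ is positive and jointly continuous on $[0,1)^2$. Hence $(\rho_t^\varepsilon,\omega_t^\varepsilon)$ has a limit $(\bar\rho_t,\bar\omega_t)$ as $\varepsilon\downarrow0$, with $\bar\omega_1=\omega_\perp$. Our benchmark is
$$\mathsf M_t=\lim_{\varepsilon\downarrow0}\operatorname*{plim}_{N\to\infty}\frac{\|\hat{\mathbf x}_t^\varepsilon-\mathbf x_\star\|^2}{N}=\mathsf{mmse}_0(\bar\omega_t).$$

If $\omega_\perp=0$, then $\bar\omega_t=0$ and $\mathsf M_t=1$ for all $t$. Suppose $\omega_\perp>0$. The posterior mean is nonlinear, so $\mathsf{mmse}_0(\omega)<1-\omega$ on $(0,1)$. It follows that $\bar\rho_t\in(0,\infty)$ for $t\ge2$, that $\bar\omega_t\in[\omega_\perp,1)$, and that $\mathsf M_t\le1-\omega_\perp$.

### 2.4 Eigenvector Polynomials

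**Definition 1.** An *eigenvector polynomial of degree $D$* is a polynomial of degree at most $D$ in the entries of $\mathbf O$. Its coefficients may be arbitrary measurable functions of $(y_i)$, $(w_i)$, $\mathbf a$ and independent randomness, and may depend on $N$. A vector or matrix is an eigenvector polynomial if each of its entries is.

For every function $\Psi$, the matrix $\Psi(\mathbf Y)$ has degree two. So the class contains all polynomials of degree $D/2$ in the entries of $\mathbf Y$.

Consider also the iteration $\mathbf r_t=\Psi_t(\mathbf Y)f_t(\mathbf r_{<t};\mathbf a)+g_t(\mathbf r_{<t};\mathbf a)$ from [1], now with polynomials $f_t,g_t$ of degree $d$. Start it from a random vector or from a combination of eigenvectors. Then $\mathbf r_t$ has degree at most $(d+2)^t$, whatever $N$-dependent coefficients are used.

## 3 Main Results

### 3.1 Removing the Side Information

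As in [1], algorithms know $\mu$ and $\theta$. We treat eigendecomposition and evaluation of the fixed scalar functions above as polynomial-time operations.

**Theorem 1.** Let Assumption 1 hold with $\varepsilon=0$, and fix $\theta>0$ and $t\in\mathbb N$.

1. If $\alpha>1/3$, a polynomial-time algorithm returns $\hat{\mathbf x}_t$ with
$$\operatorname*{plim}_{N\to\infty}\ \min_{\sigma=\pm1}\frac{\|\sigma\hat{\mathbf x}_t-\mathbf x_\star\|^2}{N}=\mathsf M_t.$$
2. For every $\alpha\in(0,1)$ and $\delta>0$, the same error is attained in time $O(\exp(N^{\gamma(\alpha)+\delta}))$.
3. If $\alpha>1/3$, there is an eigenvector polynomial $\mathbf F$, of degree depending only on $\alpha$, with $\mathbb E\|\mathbf F-\mathbf x_\star\mathbf x_\star^\top\|_F^2/N^2\to1-\omega_\perp^2$.

### 3.2 A Lower Bound

We call $\mu$ *$\beta$-thick* if there is $c>0$ such that $\mu(I)\ge c|I|^{1+\beta}$ for all intervals $I\subset[\lambda_-,\lambda_+]$. We call $\theta$ *subcritical* if $\theta G(\lambda_+)<1$, that is, if it lies below the outlier threshold of [4].

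**Theorem 2.** Let Assumption 1 hold, let $\mu$ be $\beta$-thick with $\beta\in(0,1)$, and let $\theta$ be subcritical.

1. For every $\delta>0$, w.h.p. $\max_iw_i\le N^{-\gamma(\beta)+\delta}$.
2. Suppose $\beta<1/3$, $0\le\varepsilon\le N^{-3/8}$ and $D\le N^{(1-3\beta)/25}$. Then, uniformly over eigenvector polynomials $\mathbf f\in\mathbb R^N$ and $\mathbf F\in\mathbb R^{N\times N}$ of degree $D$,
$$\mathbb E\|\mathbf f-\mathbf x_\star\|^2\ge(1-o(1))N,\qquad\mathbb E\|\mathbf F-\mathbf x_\star\mathbf x_\star^\top\|_F^2\ge(1-o(1))N^2.$$

**Remark 1.** The zero estimator attains these bounds. Theorem 2 concerns a restricted class and does not exclude every polynomial-time algorithm. For instance, lattice reduction can beat low-degree bounds by exploiting exact arithmetic relations in the data [17].

### 3.3 Sharpness of the Exponent

Theorem 2 conflicts with the state evolution prediction only if $\omega_\perp>0$ can occur without an outlier. The next result shows that it can. Let $\mu_{\rm sc}$ be the semicircle density on $[-2,2]$.

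**Theorem 3.** Let $\alpha\in(0,1/2]$ and $\delta\in(0,1/2)$. There is an $\alpha$-Hölder density $\mu$, whose support is an interval $[-2,L]$, with the following properties.

1. $\|\mu-\mu_{\rm sc}\|_\infty+\|\mu-\mu_{\rm sc}\|_1\le\delta$.
2. $\mu$ is $\beta$-thick for every $\beta>\alpha$.
3. Every $\theta\in[1+\delta,1/\delta]$ is subcritical and satisfies $|\omega_\perp-(1-\theta^{-2})|\le\delta$. In particular, $\omega_\perp>0$.

Since $\mathsf{mmse}_\varepsilon(\omega_1^\varepsilon)\le1-\omega_1^\varepsilon\le1-\omega_\perp$, the three theorems give the following.

**Corollary 1.** Take $\mu$ from Theorem 3, eigenvalues satisfying Assumption 1, and $\theta\in[1+\delta,1/\delta]$. Then $\max_iw_i\to0$ in probability. For every fixed $\varepsilon\in(0,1)$, one OAMP iteration has asymptotic error at most $\theta^{-2}+\delta$.

1. If $\alpha>1/3$, this error bound is attained, up to sign, in polynomial time with $\varepsilon=0$.
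2. If $\alpha<1/3$, it is attained, up to sign, in subexponential time with $\varepsilon=0$. However, for every $c<(1-3\alpha)/25$, eigenvector polynomials of degree $N^c$ have normalized mean squared error at least $1-o(1)$, even with $\varepsilon=N^{-3/8}$.

For large $\theta$ and small $\delta$, state evolution thus predicts an error close to zero while the low-degree error tends to one.

## 4 Proof Ideas

### 4.1 Heuristic Derivation of the Exponent

Within distance $r$ of a zero of $\phi$, both $\sqrt\phi$ and $\mu$ are $O(r^\alpha)$. The weak-type inequality for Stieltjes transforms shows that this neighborhood has length $O(r^\alpha)$. It therefore contains $O(Nr^{2\alpha})$ eigenvalues.

A matrix of size $N$ resolves this structure down to the scale where an interval of length $r$ holds about one eigenvalue, that is, $Nr^{1+\alpha}\approx1$. The singular part of the signal then lies in a subspace of dimension about $N^{\gamma(\alpha)}$. Low-degree methods find a noisy sign vector in a random subspace up to dimension about $\sqrt N$, and $\gamma(1/3)=1/2$.

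### 4.2 Proof of the Algorithmic Result (Theorem 1)

We use three propositions, proved in Appendix B. Fix $\delta\in(0,1/4)$ and set
$$r=N^{-1/(1+\alpha)+2\delta},\qquad S=\{i:\sqrt{\phi(y_i)}\le r^\alpha\},\qquad n=|S|,\qquad w=\sum_{i\in S}w_i.$$
Let $\mathbf P$ be the projector onto $E=\operatorname{span}(\mathbf u_i:i\in S)$. Put $\mathbf p=\mathbf P\mathbf x_\star/\sqrt N$, so that $\|\mathbf p\|^2=w$.

**Proposition 1.** W.h.p. $n\le N^{\gamma(\alpha)+4\delta}$, and $\operatorname{plim}w=\omega_\perp$.

To locate $\mathbf p$ inside $E$, define
$$\mathbf B=\mathbf P\operatorname{diag}\big((n+2-NP_{ii})_{i\le N}\big)\mathbf P,\qquad\Phi(m)=\mathbb E\big|m+\sqrt{1-m^2}\,\mathsf Z\big|.$$

**Proposition 2.** Fix $\kappa_0\in(0,1/2)$. The following hold conditionally on $(n,w)$, uniformly in the stated ranges.

1. If $1\le n\le N^{1/2-\kappa_0}$, then w.o.p. $\|\mathbf B-2w\,\mathbf p\mathbf p^\top\|_{\rm op}\le N^{-\kappa_0/2}$.
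2. If $1\le n\le N^{1-\kappa_0}$, then
$$\sup_{\mathbf u\in E,\ \|\mathbf u\|=1}\big|N^{-1/2}\|\mathbf u\|_1-\Phi(|\langle\mathbf u,\mathbf p\rangle|)\big|\to0\quad\text{in probability}.$$
The function $\Phi$ is continuous and strictly increasing on $[0,1]$.

The last proposition identifies $\mathbf p$ with the first OAMP iterate. For isolated outliers, a spectral step is interpreted as one OAMP update in [9].

**Proposition 3.** If $\omega_\perp>0$, then
$$\lim_{\varepsilon\downarrow0}\ \operatorname*{plim\,sup}_{N\to\infty}\ \big\|\mathbf x_1^\varepsilon/\sqrt N-\mathbf p/\sqrt{\omega_\perp}\big\|=0.$$

*Proof of Theorem 1.* If $\omega_\perp=0$, return zero. Assume $\omega_\perp>0$. In all three parts we return zero unless $1\le n\le N^{\gamma(\alpha)+4\delta}$, an event that holds w.h.p. by Proposition 1.

For part 1, choose $\delta$ so that $\kappa_0=1/2-\gamma(\alpha)-4\delta>0$, and let $\hat{\mathbf v}$ be the leading eigenvector of $\mathbf B$. For part 2, take $\delta$ small and let $\hat{\mathbf v}$ maximize $\|\cdot\|_1$ over a $1/N$-net of the unit sphere of $E$. This takes time $\exp(O(n\log N))$. In both cases, Propositions 1 and 2 give
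$$\min_{\sigma=\pm1}\|\sigma\hat{\mathbf v}-\mathbf p/\sqrt{\omega_\perp}\|\to0\quad\text{in probability}.$$

Set $\mathbf x_1=\sqrt N\hat{\mathbf v}$ and continue with (4), using $\varepsilon=0$ and the parameters $(\bar\rho_t,\bar\omega_t)$. These updates are odd, so we may assume that $\hat{\mathbf v}$ has the correct sign. For the analysis only, generate side information and run OAMP on the same $\mathbf Y$. We claim that
$$\lim_{\varepsilon\downarrow0}\operatorname*{plim\,sup}_{N\to\infty}\|\mathbf x_t-\mathbf x_t^\varepsilon\|^2/N=0.\tag{5}$$

For $t=1$ this is Proposition 3. For $t\ge2$, the prefactor in (4) converges as $\varepsilon\downarrow0$, and $\Psi_\star(\cdot;\rho_t^\varepsilon)$ converges uniformly to the bounded function $\Psi_\star(\cdot;\bar\rho_t)$. The explicit formulas also give
$$|\bar\varphi_\varepsilon(x;a|\omega_{t-1}^\varepsilon)-\bar\varphi_0(x';a|\bar\omega_{t-1})|\le C|x-x'|+o_\varepsilon(1)(1+|x|).$$
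Hence (5) follows by induction. The same bound holds for $\varphi$, so (5) also holds for $\hat{\mathbf x}_t$. By Fact 2, $\hat{\mathbf x}_t^\varepsilon$ has error below one, so it is positively correlated with $\mathbf x_\star$ w.h.p. and the better sign for it is $+1$. Parts 1 and 2 follow.

For part 3, take $k=\lceil1/\kappa_0\rceil$ and $\mathbf F=N\omega_\perp(2\omega_\perp^2)^{-k}\mathbf B^k$, which has degree at most $6k$. Write $\mathbf B=2w\mathbf p\mathbf p^\top+\boldsymbol\Xi$ and expand the power. W.o.p., each mixed term has rank at most one and norm $O(N^{-\kappa_0/2})$, while $\|\boldsymbol\Xi^k\|_F\le\sqrt n\,N^{-1/2}$. Therefore, w.o.p. in the allowed range of $n$,
$$\big\|\mathbf F/N-(w/\omega_\perp)^{2k-1}\mathbf p\mathbf p^\top\big\|_F=o(1).$$
Since $\|\mathbf B\|_{\rm op}\le N+2$ always, the exceptional event contributes $o(1)$ to the expected error. Finally, $\|\mathbf p\mathbf p^\top-\mathbf x_\star\mathbf x_\star^\top/N\|_F^2=1-w^2$, and bounded convergence completes the proof. ∎

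### 4.3 Proof of the Lower Bound (Theorem 2)

Part 1 is a resolvent estimate, proved in Appendix C.1. Part 2 follows from a bound in which the spectrum enters only through $\sum_iw_i^2$.

**Proposition 4.** There are absolute constants $c_0,C$ such that the following holds for large $N$, all $D\ge1$ and all $\varepsilon\le N^{-3/8}$. If $f$ is a scalar eigenvector polynomial of degree $D$, and $\chi=x_{\star i}$ or $\chi=x_{\star i}x_{\star j}$ with $i\ne j$, then
$$\mathbb E(f-\chi)^2\ge(1-CN^{-1/4})\ \mathbb P\Big(D^9\sqrt N\sum_kw_k^2\le c_0\Big).$$

The proof, in Appendix C.2, expands the constraint linking $\mathbf O$ to $\mathbf x_\star$ in spherical harmonics. The squared norm of the term of order $\ell$ factors exactly into a signal part and a spectral part. Up to factors depending only on $\ell$, the signal part is at most $N^{\ell/4}$, because a random sign matches three Gaussian moments. The spectral part is at most $(\sum w_i^2)^{\ell/2}$, because eigenvectors have random signs.

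*Proof of Theorem 2, part 2.* We have $\sum w_i^2\le\max w_i$, and
$$\gamma(\beta)-\frac12=\frac{1-3\beta}{2(1+\beta)}>\frac38(1-3\beta)>\frac9{25}(1-3\beta).$$
By part 1 with small $\delta$, the probability in Proposition 4 tends to one. Sum over the entries of $\mathbf f$, or over the off-diagonal entries of $\mathbf F$. ∎

### 4.4 Construction of the Example (Theorem 3)

We add to the semicircle law a thin tail that extends past the location $\theta+1/\theta$ of its outlier. The tail vanishes on a Cantor set of nearly full measure. We show that the gaps of this set absorb little of the mass of the former outlier, so most of that mass stays singular. Appendix D gives the details.

## 5 Conclusion and Future Work

For Rademacher signals and eigenvalues satisfying (2), the fixed-budget guarantees of [1] with vanishing side information can be met efficiently without side information when $\alpha>1/3$. For every $\alpha<1/3$, there are densities for which low-degree eigenvector polynomials cannot meet them.

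We have not settled the case $\alpha=1/3$, and the exponents of $D$ and $\varepsilon$ in Theorem 2 are not optimized. We also do not treat the limit in which $t\to\infty$ before $\varepsilon\downarrow0$. For a prior whose first non-Gaussian moment has order $k$, Section 4.1 and the thresholds in [16] suggest the critical exponent $(k-2)/(k+2)$. We leave this as a conjecture.

## References

[1] R. Dudeja, S. Liu, J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.

[2] J. Barbier, F. Camilli, M. Mondelli, M. Sáenz. Bayes-optimal limits in structured PCA, and how to reach them. arXiv:2210.01237.

[3] J. Barbier, F. Camilli, M. Mondelli, Y. Xu. Information limits and Thouless–Anderson–Palmer equations for spiked matrix models with structured noise. arXiv:2405.20993.

[4] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.

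[5] A. Montanari, R. Venkataramanan. Estimation of low-rank matrices via approximate message passing. *Ann. Statist.*, 2021.

[6] G. Li, W. Fan, Y. Wei. Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization. *PNAS*, 2023.

[7] M. Mondelli, R. Venkataramanan. PCA initialization for approximate message passing in rotationally invariant models. *NeurIPS*, 2021.

[8] X. Zhong, T. Wang, Z. Fan. Approximate message passing for orthogonally invariant ensembles: multivariate non-linearities and spectral initialization. *Inf. Inference*, 2024.

[9] H. Chen, S. Liu, J. Ma. Orthogonal approximate message passing with optimal spectral initializations for rectangular spiked matrix models. arXiv:2512.19334.

[10] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[11] A. Montanari, A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

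[12] D. Fu, C. Jones, Y. Sohn, A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[13] S. B. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. *STOC*, 2016.

[14] C. Mao, A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[15] D. Davis, M. Díaz, K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

[16] R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.

[17] I. Zadik, M. J. Song, A. S. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

[18] R. del Rio, B. Simon. Point spectrum and mixed spectral types for rank one perturbations. *Proc. Amer. Math. Soc.*, 1997.

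[19] R. del Rio, S. Fuentes, A. Poltoratski. Coexistence of spectra in rank-one perturbation problems. mp_arc 02-216, 2002.

[20] R. del Rio, S. Jitomirskaya, Y. Last, B. Simon. Operators with singular continuous spectrum, IV. *J. Anal. Math.*, 1996.

[21] D. Ellis, G. Kindler, N. Lifshitz, D. Minzer. Product mixing in compact Lie groups. *STOC*, 2024.

[22] L. H. Loomis. A note on the Hilbert transform. *Bull. Amer. Math. Soc.*, 1946.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[24] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[25] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

[26] F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

## Appendix A: Preliminary Results

### A.1 The Conditional Law of the Eigenvectors

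Put $\mathbf g=\mathbf U^\top\mathbf x_\star$. This vector is uniform on the sphere of radius $\sqrt N$ and independent of $(\mathbf x_\star,\mathbf a)$. Let $\mathbf R$ be a uniformly random eigenbasis of $\operatorname{diag}(\lambda_j)+\theta\mathbf g\mathbf g^\top/N$, and let $\boldsymbol\sigma$ be a vector of independent uniform signs. We may take $\mathbf O=\mathbf U\mathbf R\operatorname{diag}(\boldsymbol\sigma)$.

Let $\mathcal G$ be the $\sigma$-field generated by $\mathbf g,\mathbf R,\mathbf a$ and the estimator's own randomness. Both $(y_i)$ and $(w_i)$ are $\mathcal G$-measurable.

**Lemma 1.** Given $\mathcal G$, the coordinates of $\mathbf x_\star$ are independent with means $\varepsilon a_i$. The vector $\mathbf z=\mathbf O^\top\mathbf x_\star$ is conditionally independent of $\mathbf x_\star$, and has coordinates $\pm\sqrt{Nw_i}$ with independent uniform signs. Given also $(\mathbf x_\star,\mathbf z)$, the matrix $\mathbf O$ is uniform on $\{\mathbf O\in\mathbb O(N):\mathbf O\mathbf z=\mathbf x_\star\}$.

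*Proof.* We have $\mathbf z=\operatorname{diag}(\boldsymbol\sigma)\mathbf R^\top\mathbf g$, and $(\mathbf g,\mathbf R,\boldsymbol\sigma)$ is independent of $(\mathbf x_\star,\mathbf a)$. Given all five variables, $\mathbf U$ is uniform on $\{\mathbf U\mathbf g=\mathbf x_\star\}$. Multiply on the right by $\mathbf R\operatorname{diag}(\boldsymbol\sigma)$. ∎

### A.2 Stieltjes Transforms

**Lemma 2.** The function $G$ is $\alpha$-Hölder on the closed upper half-plane, with a constant depending only on $\alpha$ and the Hölder constant of $\mu$. For a bounded interval $J$ and all $u>0$,
$$\big|J\cap\{\sqrt\phi\le u\}\big|\le Cu,\qquad\int_{J\cap\{\sqrt\phi>u\}}\frac{d\lambda}{\phi(\lambda)}\le\frac Cu,\tag{6}$$
where $C$ depends only on upper bounds for $\theta$ and $|J|$.

*Proof.* For $\zeta=\lambda+\mathrm is$ with $s>0$,
$$|G'(\zeta)|=\Big|\int\frac{\mu(t)-\mu(\lambda)}{(\zeta-t)^2}\,dt\Big|\le Cs^{\alpha-1}.$$
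To compare two points at distance $d$, integrate this bound along the path that goes up by $d$, across, and down again. This gives the Hölder estimate.

The Kolmogorov–Loomis inequality [22] states that $|\{\lambda:|G_\chi(\lambda+\mathrm i0)|\ge T\}|\le C/T$ for every probability measure $\chi$. Since $1+\theta G_\nu=(1-\theta G)^{-1}$, the condition $\sqrt\phi\le u\le1/2$ forces $|G_\nu|\ge1/(2\theta u)$. This proves the first bound in (6) for $u\le1/2$, and it is trivial for $u>1/2$. The second bound follows by summing over the sets $\{2^ku<\sqrt\phi\le2^{k+1}u\}$. ∎

Let $\tilde\mu_N=N^{-1}\sum_jg_j^2\delta_{\lambda_j}$ and $G_N=G_{\tilde\mu_N}$. The Sherman–Morrison formula gives $G_{\nu_N}=G_N/(1-\theta G_N)$. Thus, in the upper half-plane,
$$|\Im G_{\nu_N}|=\frac{|\Im G_N|}{|1-\theta G_N|^2}\le\frac1{\theta^2|\Im G_N|}.\tag{7}$$
The same relation holds between $G_\nu$ and $G$.

**Lemma 3.** Fix $\kappa>0$. W.h.p., $\tilde\mu_N$ satisfies (2), and for all $\lambda\in\mathbb R$ and $s>0$,
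$$|G_N(\zeta)-G(\zeta)|\le CN^\kappa\Big(\sqrt{\frac{\mu(\lambda)+s^\alpha}{Ns}}+\frac1{Ns}\Big),\qquad\zeta=\lambda+\mathrm is.\tag{8}$$
The bound also holds for $\lambda=\lambda_+$ and $\zeta=\lambda_++s$.

*Proof.* Write $\mathbf g$ as a normalized Gaussian vector. Apply Bernstein's inequality to each of the $O(N^2)$ blocks of consecutive eigenvalues. W.h.p.,
$$|\tilde\mu_N(I)-\mu_N(I)|\le C\Big(\sqrt{\mu_N(I)\log N/N}+\log N/N\Big)\quad\text{for all }I.$$
Combining this with (2) for a smaller $\kappa$ proves the first claim.

Let $\Delta=\tilde\mu_N-\mu$ and $F(t)=\Delta((-\infty,t])-\Delta((-\infty,\lambda])$. Then
$$|F(\lambda+u)|\le CN^\kappa\Big(\sqrt{|u|(\mu(\lambda)+|u|^\alpha)/N}+1/N\Big).$$
Integration by parts gives $G_N(\zeta)-G(\zeta)=-\int F(t)(\zeta-t)^{-2}dt$. For both choices of $\zeta$, we have $|\zeta-t|^2\ge(t-\lambda)^2+s^2$ wherever $F(t)\ne0$. Integrating, and using $\alpha<1$, gives (8). ∎

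## Appendix B: Proofs for the Algorithmic Result

### B.1 Proof of Proposition 1

All $y_i$ lie in $J=[\lambda_-,\lambda_++\theta]$. We take $\kappa=\delta/4$ in (2) and work on the event of Lemma 3. By Lemma 2, $\sqrt\phi$ is $\alpha$-Hölder.

**The size of $S$.** Partition $\mathbb R$ into intervals of length $r$, and keep those that meet $J\cap\{\sqrt\phi\le r^\alpha\}$. On each kept interval $I$ we have $\sqrt\phi\le Cr^\alpha$. By (6), at most $Cr^{\alpha-1}$ intervals are kept.

Since $\pi\theta\mu\le\sqrt\phi$, each kept interval has $\mu(I)\le Cr^{1+\alpha}$. Since $Nr^{1+\alpha}\ge N^{2\delta}$, condition (2) shows that $I$ contains at most $CNr^{1+\alpha}$ eigenvalues of $\mathbf W$. By interlacing, it contains at most one more eigenvalue of $\mathbf Y$. Hence, for large $N$,
$$n\le CNr^{2\alpha}=CN^{\gamma(\alpha)+4\alpha\delta}\le N^{\gamma(\alpha)+4\delta}.$$

**Upper bound on $w$.** For fixed $u>0$, weak convergence gives $\operatorname{plim\,sup}w\le\nu(\{\phi\le u\})$. The right side tends to $\omega_\perp$ as $u\downarrow0$.

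**Lower bound on $w$.** Let $A=J\cap\{\sqrt\phi>r^\alpha\}$, so that $\nu_N(A)=1-w$. Let $A'$ be the $cr$-neighborhood of $A$, with $c$ so small that $\sqrt\phi>r^\alpha/2$ on $A'$.

Put $s=rN^{-\delta}$. Then $1/(Ns)\le N^{-\delta}s^\alpha$. By (8) and Lemma 2,
$$|G_N(\lambda+\mathrm is)-G(\lambda)|\le CN^{-\delta/4}\mu(\lambda)+Cs^\alpha.$$
The right side is $o(\sqrt{\phi(\lambda)})$ uniformly on $A'$. So (7) gives
$$\frac1\pi|\Im G_{\nu_N}(\lambda+\mathrm is)|\le(1+o(1))\frac{\mu(\lambda)+Cs^\alpha}{\phi(\lambda)},\qquad\lambda\in A'.$$

The left side is the convolution of $\nu_N$ with the Cauchy kernel of width $s=o(r)$. Its integral over $A'$ is therefore at least $(1-o(1))\nu_N(A)$. By Fact 1 and (6), the integral of the right side is at most $(1+o(1))(1-\omega_\perp+Cs^\alpha/r^\alpha)$. Thus $w\ge\omega_\perp-o(1)$. ∎

### B.2 Proof of Proposition 2

By Lemma 1, given $(n,w,\mathbf x_\star)$, the law of $E$ is invariant under the orthogonal maps that fix $\mathbf x_\star$. These maps act transitively on the subspaces with given $n$ and $w$. We may therefore realize $E$ as follows.

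Let $\mathbf H=[\mathbf x_\star,\boldsymbol\xi_1,\dots,\boldsymbol\xi_n]$, with independent standard Gaussian vectors $\boldsymbol\xi_j$. Its rows $h_i\in\mathbb R^{n+1}$ are i.i.d. Their coordinates, indexed from $0$, are independent, centered and sub-Gaussian, with unit variance. Let $\mathbf q_0,\dots,\mathbf q_n$ be the Gram–Schmidt orthonormalization of the columns, and set
$$\mathbf v=\sqrt w\,\mathbf q_0+\sqrt{1-w}\,\mathbf q_1,\qquad\mathbf v'=\sqrt{1-w}\,\mathbf q_0-\sqrt w\,\mathbf q_1,\qquad E=\operatorname{span}(\mathbf v,\mathbf q_2,\dots,\mathbf q_n).$$
With $\Sigma=\mathbf H^\top\mathbf H/N$, we have
$$NP_{ii}=h_i^\top\Sigma^{-1}h_i-Nv_i'^2.$$
Every unit vector $\mathbf u\in E$ can be written as $\mathbf u=\mathbf Hb/\sqrt N$, where
$$b^\top\Sigma b=1,\qquad(\Sigma b)_0=\langle\mathbf u,\mathbf p\rangle.\tag{9}$$
The concentration inequalities used below can be found in [23].

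**Proof of Claim (1).** Put $n_0=N^{1/2-\kappa_0}$ and $\epsilon_N=N^{-\kappa_0}\log^3N$. All estimates in this part hold w.o.p. Sub-Gaussian covariance and norm bounds, together with chi-square concentration, give
$$\|\Sigma-I\|_{\rm op}\le C\sqrt{n_0/N},\qquad\max_i\|h_i\|^2\le Cn_0,\qquad|\operatorname{Tr}(\Sigma-I)|\le C\sqrt{n_0/N}\log N.$$

*The diagonal of $\mathbf P$.* Let $\Sigma_i=\Sigma-h_ih_i^\top/N$ and $\Gamma_i=\Sigma_i^{-1}-I$. The matrix $\Gamma_i$ is independent of $h_i$, and
$$\|\Gamma_i\|_F\le Cn_0/\sqrt N,\qquad\operatorname{Tr}\Gamma_i=-\operatorname{Tr}(\Sigma_i-I)+O(n_0^2/N)=O(\epsilon_N).$$
By the Hanson–Wright inequality, $t_i=h_i^\top\Sigma_i^{-1}h_i$ equals $\|h_i\|^2+O(\epsilon_N)$ for all $i$. By Sherman–Morrison,
$$h_i^\top\Sigma^{-1}h_i=\frac{t_i}{1+t_i/N}=\|h_i\|^2+O(\epsilon_N).$$

Gram–Schmidt on the first two columns gives $\|\sqrt N\mathbf q_1-\boldsymbol\xi_1\|_\infty=O(\log^2N/\sqrt N)$. Put $e=(\sqrt{1-w},-\sqrt w,0,\dots,0)^\top$ and $A=I-ee^\top$. Then $Nv_i'^2=\langle e,h_i\rangle^2+O(\epsilon_N)$, and hence
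$$\max_i|NP_{ii}-h_i^\top Ah_i|=O(\epsilon_N).\tag{10}$$

*The fourth-moment matrix.* Let $Z_i=(h_i^\top Ah_i-n)h_ih_i^\top$. We have $\operatorname{Tr}A=n$ and $A_{00}=w$, and a random sign has fourth cumulant $-2$. Therefore
$$\mathbb EZ_i=2A-2w\,e_0e_0^\top,$$
where $e_0$ is the zeroth coordinate vector.

For a unit vector $b$, Hölder's inequality gives
$$b^\top(\mathbb EZ_i^2)b=\mathbb E\big[(h_i^\top Ah_i-n)^2\|h_i\|^2\langle h_i,b\rangle^2\big]\le Cn_0^2.$$
Truncating to $\|h_i\|^2\le Cn_0$ changes the mean by $O(e^{-cn_0})$ and ensures $\|Z_i\|_{\rm op}\le Cn_0^2$. The matrix Bernstein inequality then gives
$$\Big\|\frac1N\sum_iZ_i-\mathbb EZ_1\Big\|_{\rm op}=O(\epsilon_N).\tag{11}$$

*Conclusion.* Let $\mathbf u\in E$ be a unit vector. From (9) and $\langle\mathbf u,\mathbf v'\rangle=0$, we obtain
$$\|b\|=1+O(\epsilon_N),\qquad b_0=\langle\mathbf u,\mathbf p\rangle+O(\epsilon_N),\qquad\langle b,e\rangle=O(\epsilon_N).$$
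By (10) and (11), uniformly in $\mathbf u$,
$$\mathbf u^\top\mathbf B\mathbf u=2-2b^\top Ab+2wb_0^2+O(\epsilon_N)=2w\langle\mathbf u,\mathbf p\rangle^2+O(\epsilon_N).$$
Both $\mathbf B$ and $\mathbf p\mathbf p^\top$ are symmetric and vanish on $E^\perp$. This proves the claim.

**Proof of Claim (2).** Here $\|\Sigma-I\|_{\rm op}\to0$ in probability. By (9), $\|b\|=1+o(1)$ and $b_0=\langle\mathbf u,\mathbf p\rangle+o(1)$ uniformly in $\mathbf u$. Symmetrization and the contraction principle give
$$\mathbb E\sup_{\|b\|\le2}\Big|\frac1N\sum_i|\langle h_i,b\rangle|-\mathbb E|\langle h_1,b\rangle|\Big|\le C\sqrt{(n+1)/N}.$$
For the vector $b$ associated with $\mathbf u$, the empirical average equals $N^{-1/2}\|\mathbf u\|_1$, and the expectation equals $\|b\|\Phi(|b_0|/\|b\|)$. This proves the convergence.

Let $\mathfrak g$ be the standard Gaussian density and $t=m/\sqrt{1-m^2}$. For $m\in(0,1)$, differentiation gives $\Phi'(m)=\int_{-t}^t(\mathfrak g(u)-\mathfrak g(t))\,du>0$. ∎

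### B.3 Proof of Proposition 3

Write $\rho=\rho_1^\varepsilon=\varepsilon^2/(1-\varepsilon^2)$ and $\Psi=\Psi_\star(\cdot;\rho)$. Since $\bar\varphi_\varepsilon(x;a|0)=\varepsilon a$,
$$\sqrt{\omega_1^\varepsilon}\,\mathbf x_1^\varepsilon=\Psi(\mathbf Y)\mathbf x_\star+\Psi(\mathbf Y)\boldsymbol\xi,\qquad\boldsymbol\xi=\mathbf a/\varepsilon-\mathbf x_\star.$$
With $\psi=\rho/(\phi+\rho)$, we have
$$\Psi=\frac{\psi-\mathbb E\psi(\Lambda)}{1-\mathbb E\psi(\Lambda)},\qquad \mathbb E\psi(\Lambda)\le\rho\,\mathbb E[1/\phi(\Lambda)]\le\rho.$$

**The noise term.** Given $(\mathbf x_\star,\mathbf W)$, the entries of $\boldsymbol\xi$ are independent, bounded and centered, with variance $1/\rho$. By Hanson–Wright and interlacing, for $\rho<1$,
$$\operatorname{plim}\frac{\|\Psi(\mathbf Y)\boldsymbol\xi\|^2}N=\frac{\mathbb E\Psi^2(\Lambda)}\rho\le\frac1{(1-\rho)^2}\,\mathbb E\frac{\rho}{(\phi(\Lambda)+\rho)^2}.$$
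The integrand is at most $1/\phi(\Lambda)$, which is integrable. So this tends to zero with $\rho$.

**The signal term.** We have
$$\big\|\Psi(\mathbf Y)\mathbf x_\star/\sqrt N-\mathbf p\big\|^2=\int\Psi^2d\nu_N-2\sum_{i\in S}w_i\Psi(y_i)+w.$$
For fixed $\rho$, we have $\Psi(y_i)\to1$ uniformly over $i\in S$, and $\Psi=1$ on $\{\phi=0\}$. By Fact 1 and Proposition 1, the display converges in probability to $\int\Psi^2d\nu-\omega_\perp=\int\Psi^2d\nu_\parallel$. This tends to zero with $\rho$, by bounded convergence.

Since $\omega_1^\varepsilon\to\omega_\perp>0$, the proposition follows. ∎

## Appendix C: Proofs for the Lower Bound

### C.1 Proof of Theorem 2, Part 1

It suffices to treat small $\delta$. Put $s=N^{-1/(1+\beta)+\delta}$ and apply Lemma 3 with $\kappa=\delta/4$. By (8) and subcriticality,
$$\theta G_N(\lambda_++s)\le\theta G(\lambda_+)+o(1)<1.$$
An eigenvalue $y>\lambda_+$ of $\mathbf Y$ solves $\theta G_N(y)=1$, and $G_N$ decreases on $(\lambda_+,\infty)$. Hence all $y_i$ lie in $[\lambda_-,\lambda_++s]$.

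For each $i$, choose an interval $I\subset[\lambda_-,\lambda_+]\cap[y_i-2s,y_i+2s]$ of length $s$. Thickness gives $\mu(I)\ge cs^{1+\beta}\ge cN^{\delta-1}$, so $\tilde\mu_N(I)\ge\mu(I)/2$. Therefore
$$|\Im G_N(y_i+\mathrm is)|\ge\frac{\tilde\mu_N(I)}{5s}\ge cs^\beta.$$
By (7), for large $N$,
$$w_i\le s\,|\Im G_{\nu_N}(y_i+\mathrm is)|\le Cs^{1-\beta}\le N^{-\gamma(\beta)+\delta}.\qquad∎$$

### C.2 Proof of Proposition 4

We condition on $\mathcal G$ and write $\mathbb E_{\mathcal G}$ for conditional expectation. Then $f$ is an ordinary polynomial in $\mathbf O$. Norms $\|\cdot\|_q$ and inner products of functions refer to Haar measure on $\mathbb O(N)$. Put
$$\bar{\mathbf x}=\mathbf x_\star/\sqrt N,\qquad\bar{\mathbf z}=\mathbf z/\sqrt N,\qquad\tau=\sqrt N\sum_iw_i^2.$$

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$ on $\mathbb S^{N-1}$, with dimension $d_\ell$. Its reproducing kernel is $d_\ell Q_\ell(\langle\cdot,\cdot\rangle)$, where $Q_\ell$ is the Gegenbauer polynomial with $Q_\ell(1)=1$. These polynomials satisfy [26]
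$$tQ_\ell(t)=\frac{\ell+N-2}{2\ell+N-2}Q_{\ell+1}(t)+\frac{\ell}{2\ell+N-2}Q_{\ell-1}(t).\tag{12}$$
For a function $\chi$ of $\mathbf x_\star$, define a polynomial in $\mathbf V\in\mathbb O(N)$, of degree at most $\ell$, by
$$L_\ell^\chi(\mathbf V)=d_\ell\,\mathbb E_{\mathcal G}\big[\chi\,Q_\ell(\langle\bar{\mathbf x},\mathbf V\bar{\mathbf z}\rangle)\big].$$
We need three lemmas.

**Lemma 4.** If $f$ has degree at most $k\le N-2$ and $q\ge2$, then $\|f\|_q\le\sqrt2\,(q-1)^{2k}\|f\|_2$.

**Lemma 5.** If $f$ has degree at most $k$, then $\mathbb E_{\mathcal G}[\chi f(\mathbf O)]=\sum_{\ell\le k}\langle f,L_\ell^\chi\rangle$.

**Lemma 6.** Let $\chi$ be a product of $j\in\{0,1,2\}$ distinct coordinates of $\mathbf x_\star$, and let $\varepsilon\le N^{-3/8}$. For $0\le\ell\le N$, with the convention $0^0=1$,
$$\|L_\ell^\chi\|_2^2\le CN^{-j/4}(C\ell\tau)^{\ell/2}.$$

*Proof of Proposition 4.* Work on the event $D^9\tau\le c_0$. Since $\tau\ge N^{-1/2}$, we have $2D\le N-2$ there.

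We first compare the second moment of $f$ with its Haar second moment. Apply Lemma 5 to $f^2$ with $\chi=1$, noting that $L_0^1=1$. Then use Hölder's inequality with exponents $D+1$ and $1+1/D$, followed by Lemmas 4 and 6:
$$\begin{aligned}\big|\mathbb E_{\mathcal G}f^2-\|f\|_2^2\big|&\le\sum_{\ell=1}^{2D}\|L_\ell^1\|_{D+1}\,\|f\|_{2+2/D}^2\\&\le C\Big(1+\frac2D\Big)^{4D}\|f\|_2^2\sum_{\ell=1}^{2D}D^{2\ell}(CD\tau)^{\ell/4}\\&\le C\|f\|_2^2\sum_{\ell\ge1}(CD^9\tau)^{\ell/4}.\end{aligned}$$
For small $c_0$, this gives $\|f\|_2^2\le2\,\mathbb E_{\mathcal G}f^2$.

Now let $\chi$ be as in the proposition, so that $j\ge1$. Lemmas 5 and 6 give
$$|\mathbb E_{\mathcal G}[\chi f]|\le\|f\|_2\sum_{\ell\le D}\|L_\ell^\chi\|_2\le CN^{-1/8}\big(\mathbb E_{\mathcal G}f^2\big)^{1/2}.$$
Since $\chi^2=1$, completing the square gives $\mathbb E_{\mathcal G}(f-\chi)^2\ge1-CN^{-1/4}$. Take expectations. ∎

*Proof of Lemma 4.* Give $\mathbb{SO}(N)$ the Hilbert–Schmidt metric. Its Laplacian is $\Delta=\sum_{i<j}X_{ij}^2$, where $X_{ij}=(e_ie_j^\top-e_je_i^\top)/\sqrt2$. On $(\mathbb R^N)^{\otimes m}$, the operator $-\Delta$ acts as
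$$\frac{m(N-1)}2+\sum_{r<s}(T_{rs}-K_{rs}).$$
Here $T_{rs}$ swaps two tensor factors, and $K_{rs}=\sum_{i,j}e_ie_j^\top\otimes e_ie_j^\top\succeq0$ acts on the same two factors. Monomials of degree $m$ are the matrix entries of this representation. Hence the polynomials of degree at most $k$ form a $\Delta$-invariant space on which
$$-\Delta\preceq k(k+N-2)/2.\tag{13}$$

The Ricci curvature of $\mathbb{SO}(N)$ is $(N-2)/4$ [25]. The Bakry–Émery and Gross theorems [24] therefore give $\|e^{t\Delta}h\|_q\le\|h\|_2$ whenever $q-1=e^{(N-2)t/2}$. Taking $h=e^{-t\Delta}f$ and using (13), we obtain on $\mathbb{SO}(N)$
$$\|f\|_q\le(q-1)^{k(k+N-2)/(N-2)}\|f\|_2\le(q-1)^{2k}\|f\|_2.$$
Multiplication by a reflection gives the same bound on the other component of $\mathbb O(N)$. Combining the two components costs a factor of at most $\sqrt2$. ∎

*Proof of Lemma 5.* Fix a unit vector $\bar{\mathbf z}$, and let $\psi(\bar{\mathbf x})$ be the average of $f$ over $\{\mathbf V:\mathbf V\bar{\mathbf z}=\bar{\mathbf x}\}$. This is a continuous function on the sphere. For Haar $\mathbf V$, the vector $\mathbf V\bar{\mathbf z}$ is uniform. So the projection of $\psi$ onto $\mathcal H_\ell$ is
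$$\bar{\mathbf x}\mapsto d_\ell\int f(\mathbf V)\,Q_\ell(\langle\bar{\mathbf x},\mathbf V\bar{\mathbf z}\rangle)\,d\mathbf V.$$
The function $\mathbf V\mapsto Q_\ell(\langle\bar{\mathbf x},\mathbf V\bar{\mathbf z}\rangle)$ is an eigenfunction of $-\Delta$ with eigenvalue $\ell(\ell+N-2)/2$. By (13), the projection vanishes for $\ell>k$. Thus $\psi$ equals the sum of its projections of order at most $k$ at every point. Multiply by $\chi$ and average over $(\mathbf x_\star,\mathbf z)$ using Lemma 1. ∎

*Proof of Lemma 6.* Primes denote conditionally independent copies. The function $\mathbf V\mapsto Q_\ell(\langle\bar{\mathbf x},\mathbf V\bar{\mathbf z}\rangle)$ is a matrix coefficient of the irreducible representation $\mathcal H_\ell$. Schur orthogonality gives
$$\int Q_\ell(\langle\bar{\mathbf x},\mathbf V\bar{\mathbf z}\rangle)\,Q_\ell(\langle\bar{\mathbf x}',\mathbf V\bar{\mathbf z}'\rangle)\,d\mathbf V=\frac{Q_\ell(\langle\bar{\mathbf x},\bar{\mathbf x}'\rangle)\,Q_\ell(\langle\bar{\mathbf z},\bar{\mathbf z}'\rangle)}{d_\ell}.$$
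Since $\mathbf x_\star$ and $\mathbf z$ are conditionally independent, $\|L_\ell^\chi\|_2^2=A_\ell B_\ell$, where
$$A_\ell=d_\ell\,\mathbb E_{\mathcal G}\big[\chi\chi'Q_\ell(\langle\bar{\mathbf x},\bar{\mathbf x}'\rangle)\big],\qquad B_\ell=\mathbb E_{\mathcal G}\,Q_\ell(\langle\bar{\mathbf z},\bar{\mathbf z}'\rangle).$$
Both factors are nonnegative because the kernel is positive semidefinite.

**The spectral factor.** By (12), $t^\ell$ is a nonnegative combination of $Q_0,\dots,Q_\ell$, in which $Q_\ell$ has coefficient at least $2^{-\ell}$. By Lemma 1, $\langle\bar{\mathbf z},\bar{\mathbf z}'\rangle$ is a sum of the $w_i$ with independent uniform signs. Khintchine's inequality gives
$$B_\ell\le2^\ell\,\mathbb E_{\mathcal G}\langle\bar{\mathbf z},\bar{\mathbf z}'\rangle^\ell\le\Big(4\ell\sum_iw_i^2\Big)^{\ell/2}.\tag{14}$$

**The signal factor.** By the reproducing property, $A_\ell$ is the supremum of $(\mathbb E_{\mathcal G}[\chi\,p(\mathbf x_\star)])^2$ over homogeneous harmonic polynomials $p$ of degree $\ell$ with unit mean square on the sphere of radius $\sqrt N$. Under standard Gaussian measure, such a polynomial has mean square $\prod_{m<\ell}(1+2m/N)\le e^\ell$.

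It also satisfies $\nabla^2p-\langle\mathbf x,\nabla p\rangle=-\ell p$, where $\nabla^2$ is the Euclidean Laplacian. Hence it is a combination of the orthonormal Hermite products $H_{\mathbf k}(\mathbf x)=\prod_iH_{k_i}(x_i)$ with $\sum_ik_i=\ell$. By Cauchy–Schwarz, for any $t>0$,
$$A_\ell\le e^\ell\sum_{|\mathbf k|=\ell}\big(\mathbb E_{\mathcal G}[\chi H_{\mathbf k}(\mathbf x_\star)]\big)^2\le\frac{e^\ell}{t^\ell}\prod_{i=1}^N\sum_{k\ge0}t^k\big(\mathbb E_{\mathcal G}[x_{\star i}^{\chi_i}H_k(x_{\star i})]\big)^2,$$
where $\chi_i\in\{0,1\}$ indicates whether coordinate $i$ occurs in $\chi$.

Take $t=N^{-1/4}$, so that $\varepsilon^2\le t^3$. We have $H_1(x)=x$ and $H_2(\pm1)=0$. Cramér's inequality $|H_k(x)|\le1.09\,e^{x^2/4}$ gives $|H_k(\pm1)|\le2$. A factor with $\chi_i=0$ is therefore at most
$$1+\varepsilon^2t+4\varepsilon^2t^3+4\sum_{k\ge4}t^k\le1+C/N.$$
A factor with $\chi_i=1$ is at most $\varepsilon^2+4\sum_{k\ge1}t^k\le Ct$. Hence $A_\ell\le Ce^\ell N^{(\ell-j)/4}$. Multiplying by (14) proves the lemma. ∎

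## Appendix D: Proof of Theorem 3

**Construction.** Let $L=\lceil2/\delta\rceil+2$. For a small $\eta\in(0,1/4)$, put $r_j=\eta\,j^{-2/(1-\alpha)}$. The intervals of stage one are $[k,k+1]$ for $k=-2,\dots,L-1$. From each interval of stage $j$, of length $s_j$, remove the open middle *gap* of length $g_j=r_js_j$. The two remaining pieces are intervals of stage $j+1$, and $s_j/3\le s_{j+1}\le s_j/2$.

Let $K$ be the set of points that are never removed, and define
$$d(\lambda)=\operatorname{dist}(\lambda,K)^\alpha\,\mathbf 1_{[-2,L]}(\lambda),\qquad m=\int d,\qquad\mu=(1-m)\mu_{\rm sc}+d.$$
We have $0\le d\le\eta^\alpha$ and $m\le(L+2)\eta^\alpha$. So $\mu$ is a density and Claim (1) holds for small $\eta$. Its support is $[-2,L]$ because $K$ is nowhere dense.

Since $\alpha\le1/2$, the density $\mu$ is $\alpha$-Hölder with a constant independent of $\eta$. By Lemma 2, so is $G$. The same argument applied to $d$ gives $\sup|G_d|\le m/s+Cs^\alpha$ for every $s>0$. Hence
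$$G\to G_{\mu_{\rm sc}}\ \text{ uniformly on the closed upper half-plane as }\eta\downarrow0.\tag{15}$$

**Thickness.** It suffices to consider intervals $I\subset[-2,L]$ of length $s\le1$. If the middle third of $I$ misses $K$, then $\int_Id\ge cs^{1+\alpha}$.

Otherwise, the closure of $I$ contains an interval of some stage $j$ with $s/9<s_j\le s/3$, and then $j\le C\log(2/s)$. Its gap gives
$$\mu(I)\ge c(r_js_j)^{1+\alpha}\ge c_{\eta,\beta}\,s^{1+\beta}$$
for every $\beta>\alpha$. This proves Claim (2).

From now on $\theta\in[1+\delta,1/\delta]$, and constants depend only on $\alpha$ and $\delta$.

**Subcriticality.** We have $\theta G_{\mu_{\rm sc}}(L)\le\theta/(L-2)\le1/2$. By (15), $\theta G(L)<1$ for small $\eta$.

**The absolutely continuous mass on $[-2,2]$.** For the semicircle law, $\phi(\lambda)=1+\theta^2-\theta\lambda\ge\delta^2$ on this interval. By (15), as $\eta\downarrow0$ and uniformly in $\theta$,
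$$\nu_\parallel([-2,2])\to\int\frac{\mu_{\rm sc}(\lambda)\,d\lambda}{1+\theta^2-\theta\lambda}=\frac1\theta\,G_{\mu_{\rm sc}}\Big(\theta+\frac1\theta\Big)=\frac1{\theta^2}.\tag{16}$$

**The absolutely continuous mass on $[2,L]$.** Here $\mu$ vanishes on $K$, so only the gaps contribute. Let $B\subset[2,L]$ be the gap of a stage-$j$ interval $I$. Let $\zeta$ be the point at height $g_j$ above the center of $B$. Bounding the Poisson kernel from below on $B$ gives
$$\nu(B)\le2g_j|\Im G_\nu(\zeta)|,\qquad|\Im G(\zeta)|\ge\frac{\mu(B)}{2g_j}\ge cg_j^\alpha.$$
Since $\Im G$ vanishes at the endpoints of $B$, Hölder continuity gives $|\Im G(\zeta)|\le Cg_j^\alpha$. It also gives
$$|1-\theta G(\zeta)|\ge\sqrt{\phi(\lambda)}-C_1s_j^\alpha\quad\text{for every }\lambda\in I.$$

Put $u_j=2C_1s_j^\alpha$. By (7) for $G_\nu$, every $\lambda\in I$ satisfies
$$|\Im G_\nu(\zeta)|\le Cg_j^{-\alpha}\,\mathbf 1\{\sqrt{\phi(\lambda)}\le u_j\}+\frac{Cg_j^\alpha}{\phi(\lambda)}\,\mathbf 1\{\sqrt{\phi(\lambda)}>u_j\}.$$
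Average this over $\lambda\in I$, and sum over the stage-$j$ intervals in $[2,L]$, whose interiors are disjoint. By (6),
$$\sum_{B\text{ of stage }j}\nu(B)\le C\,\frac{g_j}{s_j}\Big(\frac{u_j}{g_j^\alpha}+\frac{g_j^\alpha}{u_j}\Big)\le Cr_j^{1-\alpha}=\frac{C\eta^{1-\alpha}}{j^2}.$$
Summing over $j$ gives $\nu_\parallel([2,L])\le C\eta^{1-\alpha}$.

Together with (16), this shows that $\omega_\perp\to1-\theta^{-2}$ as $\eta\downarrow0$, uniformly in $\theta$. Claim (3) follows for small $\eta$. Finally, $\omega_\perp>0$ because $1-(1+\delta)^{-2}>\delta$ when $\delta<1/2$. ∎
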